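# Combining haplotypes into founders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The haplotypes of a population can be described as mosaics of a few founder sequences. Finding $K$ founders that explain a sample with the fewest crossovers and mutations is a classical NP-hard problem. With two founders it contains the problem of combining the predictions of several haplotypers for one individual. For general $K$ it is the corresponding consensus problem for a whole population.

We give a deterministic polynomial-time algorithm that returns $K$ founders whose cost is within an absolute constant factor of the optimum. The number of founders, the alphabet and the price of a mutation are all part of the input. The result covers the Minimum Mosaic problem, in which mutations are forbidden. We also show that no polynomial-time approximation scheme exists unless P = NP, with or without mutations. With mutations this holds already for three founders, whereas for two founders we give such a scheme.

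## 1 Introduction

A chromosome is inherited in pieces. Crossovers join stretches of the two parental copies, and mutations occasionally change a single nucleotide. After many generations, each *haplotype* in a population, that is, each sequence of alleles along a chromosome, is an imperfect mosaic of ancestral sequences called *founders*. Haplotyping systems such as HIT [RKMU05] and fastPHASE [SS06] are built on this picture. Small founder sets have also been proposed as references for read alignment [NCKM18].

Kääriäinen, Landwehr, Lappalainen and Mielikäinen [KLLM07] studied how to combine the reconstructions returned by different haplotypers. Their voting problem asks for two sequences that are as close as possible to the proposed haplotypes. Closeness can be measured in crossovers (switch distance) or in allele changes (Hamming distance). They treat each individual separately, and so do not use the fact that individuals share ancestors.

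Removing this restriction means pooling the reconstructed haplotypes of all individuals and asking for $K$ consensus sequences instead of two. If both kinds of error are charged, this is the founder reconstruction problem of Ukkonen [Ukk02] and of Rastas and Ukkonen [RU07]. It has been attacked with exponential-time algorithms, with heuristics, and by restricting where crossovers may occur. We know of no earlier polynomial-time algorithm with a nontrivial approximation guarantee when $K$ is part of the input and crossovers are unrestricted.

In this paper we show that the problem can be approximated within an absolute constant, without using extra founders. We also show that this constant cannot be made arbitrarily close to one unless P = NP, and that it can in the two-founder case, which includes haplotyper voting.

## 2 Founder-based haplotype models

A haplotype is a string $h\in\Sigma^m$, whose positions are called *markers*. An *interval* is a nonempty set of consecutive markers. We write $[n]=\{1,\ldots,n\}$, and $p(X)=\sum_{x\in X}p_x$ for any weights $p$.

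Let $f_1,\ldots,f_K\in\Sigma^m$ be founders. A *parse* of $h$ is a map $\pi:[m]\to[K]$. It has a *switch* wherever $\pi(t)\ne\pi(t+1)$, and a *flip* wherever $h[t]\ne f_{\pi(t)}[t]$. A switch costs $1$ and a flip costs $c$, where $c$ is a positive rational number or $\infty$. Given the founders, a cheapest parse is found by dynamic programming. The difficulty lies in choosing the founders.

For $c=\infty$, the task of choosing them is known as Minimum Mosaic. It was introduced in [Ukk02], is solvable in polynomial time for $K=2$ [WG07], and is NP-hard when $K$ is part of the input [BRSV13]. A related problem, in which all haplotypes switch at the same markers, can be solved in linear time [NCKM18]. Finite $c$ was studied in [RU07]. For very small $c$ no switches are used, and one obtains Hamming $K$-median, which has a constant-factor approximation [CGTS02].

We assume throughout that the haplotypes are complete. The problem is described in [NCKM18], with reference to [RU07], as NP-hard to approximate within a constant. Such a bound does hold if alleles may be missing. Give each vertex of a graph a haplotype with $1$ at its own marker, $0$ at the markers of its neighbors, and missing values elsewhere. The optimum is then zero exactly when the graph is $K$-colorable. Our result shows that the bound does not extend to complete haplotypes unless P = NP.

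## 3 Combining haplotypes

Think of the markers as time steps. At each step the haplotypes form $K$ clusters, and a haplotype pays for changing its cluster. The closest algorithmic work therefore concerns facility location in evolving metrics. Eisenstat, Mathieu and Schabanel [EMS14] gave a logarithmic approximation for that problem, and An, Norouzi-Fard and Svensson [ANS17] a constant one. There, facilities are paid for and their number may vary. Here the bound $K$ must hold at every marker, and removing one surplus founder can raise the cost by an unbounded factor.

From these papers we take the form of the linear program and the idea of cutting each client's timeline into stable pieces. Our overall plan follows the $K$-median rounding of Charikar, Guha, Tardos and Shmoys [CGTS02]: first select well-separated centers, then close the surplus. The new work is to carry out both steps while each piece changes its center only a constant number of times on average.

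### 3.1 Problem definitions

**Problem 1 (Founder reconstruction).** Given $h_1,\ldots,h_n\in\Sigma^m$, with repetitions allowed, a number $K\le n$ and a flip cost $c$, find $K$ founders that minimize the total cost of parsing $h_1,\ldots,h_n$.

We denote the minimum by $\mathrm{OPT}$. If $c=\infty$, we assume that no marker has more than $K$ alleles, so that $\mathrm{OPT}$ is finite.

To recover haplotyper voting, take $K=2$ and the $2l$ binary haplotypes of $l$ reconstructions of one genotype, restricted to its heterozygous markers. The founders can be taken to be complementary. Indeed, a marker where they agree has exactly $l$ flips, while under the same parses the two complementary choices have $2l$ flips in total. For $c=\infty$ the cost is now twice the sum of the switch distances of [KLLM07]. For $c\le1/m$ it is $c$ times the sum of their Hamming distances.

**Theorem 1.** *There are an absolute constant $\alpha$ and a deterministic polynomial-time algorithm that, for every instance of Problem 1, returns $K$ founders of cost at most $\alpha\cdot\mathrm{OPT}$.*

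The proof is completed in Section 3.3. We first show that we may assume cheap flips and tolerate an additive error.

**Proposition 1.** *Let $\beta\geq 1$ be an integer. Suppose that founders of cost at most $\beta(\mathrm{OPT}+n)$ can be found in polynomial time whenever $c\le1/6$. Then Theorem 1 holds with $\alpha=2\beta$.*

*Proof.* We may assume that there are more than $K$ distinct haplotypes, since otherwise the problem is trivial.

First let $1/m\le c\le2\beta nm$, so that $\mathrm{OPT}\ge1/m$. Replace each marker by $r=\lceil6c\rceil$ replicates, and let a flip cost $c/r$. Concatenate $nm$ copies of this instance, reversing every second copy. The new optimum is at most $nm\cdot\mathrm{OPT}$, so we find a solution of cost at most
$$\beta(nm\cdot\mathrm{OPT}+n)\le2\beta nm\cdot\mathrm{OPT}.$$
Restrict this solution to its cheapest copy, and keep for each marker the replicate with the fewest flips. Deleting markers creates no switches. The result therefore costs at most $2\beta\cdot\mathrm{OPT}$ in the original instance.

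For $c\le1/m$, every haplotype has a cheapest parse without switches. The cost of any founder set is then proportional to $c$, and we may take $c=1/m$.

Finally let $c>2\beta nm$. If no marker has more than $K$ alleles, then $\mathrm{OPT}<nm$. We lower $c$ to $2\beta nm$, after which a $2\beta$-approximate solution has no flips. Otherwise $\mathrm{OPT}\ge c>nm$. Giving the founders the $K$ most frequent alleles of every marker minimizes the number of flips and needs fewer than $nm$ switches, so it is a $2$-approximation. ∎

Until the end of Section 3.3 we assume that $c\le1/6$.

### 3.2 Distance functions

**Distances on intervals.** For an interval $I$, let
$$d_I(i,j)=c\cdot|\{t\in I:h_i[t]\ne h_j[t]\}|,$$
and write $d_t$ for $d_{\{t\}}$. Each $d_I$ satisfies the triangle inequality.

**Definition 1 (Segment).** A *segment* $S=(i,I_S,F_S)$ consists of a haplotype index $i$, an interval $I_S$, and a set $F_S\subseteq[n]$ such that $d_{I_S}(i,j)\le1$ for all $j\in F_S$. A *restriction* of $S$ has a subinterval of $I_S$ and the same $i$ and $F_S$.

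Two segments $S$ and $T$ *conflict* if $I_S\cap I_T\neq\emptyset$ and $F_S\cap F_T\ne\emptyset$. A family of segments without conflicts is *independent*.

We write $d_J(S,T)$ for the distance on $J$ between the haplotypes of $S$ and $T$. If $S$ and $T$ conflict, then $d_{I_S\cap I_T}(S,T)\le2$. We say that a segment contains a marker or an interval if its own interval does.

**Distance to a family.** The next definition measures how well a family of segments can stand in for a given segment.

**Definition 2 (Route).** A *route* of $S$ through a family $\mathcal T$ partitions $I_S$ into intervals, called *legs*, and assigns each leg $J$ to a segment $T_J\in\mathcal T$ that contains it. Its cost is $\sum_J\bigl(1+d_J(S,T_J)\bigr)$.

Routes can be composed. Suppose that $T_J$ has a route of cost $b$ through another family. By the triangle inequality, following this route on $J$ replaces the term $1+d_J(S,T_J)$ by at most
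$$b+d_J(S,T_J).\tag{1}$$
In particular, upper bounds on route costs multiply under composition.

**Pruning and merging.** A family is *pruned* if no two distinct members $S,T$ satisfy both $I_S\subseteq I_T$ and $d_{I_S}(S,T)\le2$. To prune a family, scan it by decreasing interval length, and drop $S$ if such a $T$ has already been kept. Every original segment then has a route of cost at most $3$ through a single kept one. If two members of a pruned family conflict, neither interval contains the other, so each contains an endpoint of the other.

**Proposition 2.** *Two independent families $\mathcal A$ and $\mathcal B$ can be merged into one independent family of at most $|\mathcal A|+|\mathcal B|$ restrictions of their members, through which every member of $\mathcal A\cup\mathcal B$ has a route of cost at most $9$.*

*Proof.* Drop each member of $\mathcal A$ whose interval is contained in a conflicting member of $\mathcal B$. For $B\in\mathcal B$, every remaining member of $\mathcal A$ that conflicts with $B$ covers a prefix or a suffix of $I_B$. Remove the longest such prefix and the longest such suffix from $B$, and drop $B$ if nothing remains.

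The resulting family is independent. Each original $B$ has a route of cost at most $3+1+3=7$. By (1), each dropped member of $\mathcal A$ has a route of cost at most $7+2$. ∎

### 3.3 Algorithms

**The linear program.** Let $y_{jt}$ express that some founder copies $h_j$ at marker $t$, and let $x_{ijt}$ express that $h_i$ uses this founder. The constraints are
$$\sum_jx_{ijt}=1,\qquad0\le x_{ijt}\le y_{jt},\qquad\sum_jy_{jt}\le K.$$
For an interval $I$, put
$$L_i(I)=\sum_{t\in I}\sum_jd_t(i,j)\,x_{ijt}+\sum_{t:\,t,t+1\in I}\ \sum_j|x_{ijt}-x_{ij,t+1}|.$$
We call the two terms the *distance* and the *variation* of $i$ on $I$. Fix a solution $(x,y)$ that minimizes $\sum_iL_i([m])$.

For each $i$, partition $[m]$ from left to right into maximal intervals $I$ with $L_i(I)\le1/6$. This is possible because $c\le1/6$. Each such interval defines a segment $P=(i,I,F_P)$, called a *piece*, with
$$F_P=\{j:d_I(i,j)\le1\}.$$
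Let $\mu_P(j)=\min_{t\in I}x_{ijt}$.

**Proposition 3.** *There are at most $n+72\,\mathrm{OPT}$ pieces, and each piece $P$ satisfies $\sum_{j\in F_P}\mu_P(j)\ge5/6$.*

*Proof.* We first bound the value of the linear program, using optimal founders and parses. If $V$ is the set of haplotypes that use a given founder at $t$, set $x_{ijt}=y_{jt}=1/|V|$ for $i,j\in V$. Set the other variables to zero. This solution is feasible, and by the triangle inequality its total distance is at most twice the cost of the flips.

Now consider two consecutive markers. A haplotype that switches between them contributes at most $2$ to the variation. If the set of users of a founder changes from $V$ to $V'$, the haplotypes that stay contribute
$$2|V\cap V'|\left(1-\frac{|V\cap V'|}{\max(|V|,|V'|)}\right)\le2|V\triangle V'|.$$
Each switch is counted in two symmetric differences. Hence the linear program has value at most $6\,\mathrm{OPT}$.

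Extend each piece of $h_i$, except the last, by the following marker. Each extended interval has $L_i>1/6$, and no marker lies in more than two of them. So $h_i$ has at most $1+12L_i([m])$ pieces, which gives the first claim.

For the second claim, $1-\sum_j\mu_P(j)$ is at most the variation on $I$, and $\sum_{j\notin F_P}\mu_P(j)$ is at most the distance on $I$. These add up to at most $1/6$. ∎

**Selecting centers.** We next route all pieces through an independent family. Choosing a maximal independent set separately at each marker does not suffice, because a piece could then change its center many times. We begin by serving a constant fraction of the pieces. The sampling step of the proof follows Luby [Lub86].

**Proposition 4.** *For any nonempty family $\mathcal P$ of segments, we can find in polynomial time an independent family of restrictions of its members through which at least $2^{-14}|\mathcal P|$ members have routes of cost at most $4860$.*

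*Proof.* Prune $\mathcal P$ to a family $\mathcal N$. For $P\in\mathcal N$, let $w_P\ge1$ be the number of original segments routed through $P$. For $t\in I_P$, let $N(P,t)$ consist of $P$ and those members of $\mathcal N$ that conflict with $P$ and contain $t$.

*Weights.* Decrease a parameter $\lambda$ continuously from $2$ to $0$. Each $P$ has weight $p_P=\lambda w_P$ until it is frozen, after which its weight stays fixed. Freeze $P$ as soon as $p(N(P,t))\le1$ for some $t\in I_P$, and call one such marker its *anchor* $t_P$. At $\lambda=0$, freeze all remaining segments. The process is piecewise linear, with at most $|\mathcal N|$ events, and can be computed exactly in polynomial time.

Let $\lambda_P$ be the value at which $P$ is frozen. From now on $p_P=\lambda_Pw_P$ denotes its final weight. Weights only decrease, so
$$p(N(P,t_P))\le1\quad\text{whenever }p_P>0.\tag{2}$$
In particular, $p_P\le1$. At the moment when $P$ is frozen, each $Q$ has weight at most $p_Q+\lambda_Pw_Q$, and by continuity every set $N(P,t)$ has weight at least $1$. Therefore
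$$(p+\lambda_Pw)(N(P,t))\ge1\quad\text{for all }t\in I_P.\tag{3}$$

*Halves.* Fix $P$, with $I_P=[s,e]$. For an interval $H\subseteq I_P$, let $U_P(H)=\bigcap_{t\in H}N(P,t)$. Let $\tau\le e$ be the last marker for which $H=[s,\tau]$ satisfies
$$(p+\lambda_Pw)(U_P(H))\ge1/2.\tag{4}$$
Such a marker exists by (3). If $\tau<e$, every member of $N(P,\tau+1)$ contains $s$ or $e$, because $\mathcal N$ is pruned. By (3) and the choice of $\tau$, inequality (4) then also holds for $H=[\tau+1,e]$. Call these two intervals the *halves* of $P$. If $\tau=e$, let both halves be $I_P$.

For a half $H$, define
$$X_P(H)=\{Q\in\mathcal N:H\subseteq I_Q,\ d_H(P,Q)\le4\}.$$
This set contains $U_P(H)$. Call $P$ *good* if $p(X_P(H))\ge1/16$ for both halves, and *bad* otherwise.

*Most segments are good.* For each bad $P$, fix a half $H_P$ with $p(X_P(H_P))<1/16$. By (4), we have $\lambda_Pw(U_P(H_P))\ge7/16$. Multiplying by $w_P$ gives
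$$p_P\,w(U_P(H_P))\ge\tfrac7{16}w_P.\tag{5}$$

For $Q\in\mathcal N$, let $B_Q$ be the set of bad $P$ with $Q\in U_P(H_P)$. Each of them equals $Q$ or conflicts with it, and so contains an endpoint of $I_Q$.

Consider the members of $B_Q$ that contain the left endpoint, if there are any. Their intersections with $I_Q$ are nested. Let $P_0$ have the smallest intersection. Every such $P$ contains $H_{P_0}$, and on this interval both $P$ and $P_0$ are within distance $2$ of $Q$. Hence all of them belong to $X_{P_0}(H_{P_0})$, and their total $p$-weight is below $1/16$. The right endpoint is symmetric, so $p(B_Q)\le1/8$.

Summing (5) now gives
$$\frac7{16}\sum_{P\text{ bad}}w_P\le\sum_Qw_Q\,p(B_Q)\le\frac18|\mathcal P|.$$
The good segments therefore have total $w$-weight at least $\frac57|\mathcal P|$.

*Sampling.* Sample each $Q$ independently with probability $p_Q/3$, and let $\xi_Q$ be the indicator of this event. *Retain* a sampled $Q$ if no other member of $N(Q,t_Q)$ is sampled.

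For a half $H$ of a good $P$, choose a set $X\subseteq X_P(H)$ of segments of positive weight with $1/16\le p(X)\le1$. This is possible because all weights are at most $1$. The indicator that $X$ contains a retained segment is at least
$$\sum_{Q\in X}\xi_Q\Bigl(1-\sum_{R\in N(Q,t_Q)\setminus\{Q\}}\xi_R\Bigr)-\sum_{\{Q,R\}\subseteq X,\ Q\ne R}\xi_Q\xi_R.$$
By (2), the expectation of this polynomial is at least
$$\tfrac29p(X)-\tfrac1{18}p(X)^2\ge\tfrac16p(X)\ge\tfrac1{96}.$$

Apply the method of conditional expectations to the $w$-weighted sum of these polynomials for the first halves. It finds a sample in which $X_P(H)$ contains a retained segment for at least a $1/96$ fraction of the good $P$, by $w$-weight. For these $P$, find in the same way a second sample for their second halves. Segments of total $w$-weight at least
$$\tfrac57\,96^{-2}|\mathcal P|\ge2^{-14}|\mathcal P|$$
now have routes of cost at most $10$ through the two retained families.

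*Independence.* Split each retained segment into a left part ending at its anchor and a right part starting at its anchor. The left parts from one sample are independent. Indeed, if two of them conflicted, the earlier anchor would lie in the other segment, contrary to the retention rule. The same holds for the right parts.

We thus have four independent families, which we merge in two rounds by Proposition 2. Composing all routes gives the bound $3\cdot10\cdot2\cdot9^2=4860$. ∎

Repeating this step gives many independent families, and every merge costs a constant factor. Since the later families serve very few pieces, a suitable order of merging keeps the average cost bounded.

**Proposition 5.** *Let $\mathcal P$ be the family of all pieces. We can find in polynomial time a pruned independent family $\mathcal C$ of restrictions of pieces, and routes of all pieces through $\mathcal C$, of total cost $O(|\mathcal P|)$.*

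*Proof.* Apply Proposition 4, remove the pieces that it serves, and repeat until none remain. The $k$th family obtained serves at most $(1-2^{-14})^{k-1}|\mathcal P|$ pieces.

For each $g\ge0$, merge the families with $2^g\le k<2^{g+1}$ along a binary tree of depth at most $g$. Then merge the results one at a time, starting from the largest $g$. The $k$th family takes part in at most $2g+1$ merges. These multiply its route costs by at most $9^{2g+1}\le9k^7$.

Finally, prune the result, which preserves independence. The total cost is at most
$$3\cdot4860\cdot9\,|\mathcal P|\sum_{k\ge1}k^7(1-2^{-14})^{k-1}=O(|\mathcal P|).\qquad∎$$

**Finding the surplus.** Call the members of $\mathcal C$ *centers*, and let $N_t$ be the number of centers that contain $t$. This number may still exceed $K$.

An interval $J\subseteq I_A$ is *spare* for a center $A$ if some other center $B$ contains $J$ and has $d_J(A,B)\le2$. Subintervals of spare intervals are spare. Partition the spare markers of $A$, from left to right, into spare intervals that extend as far to the right as possible. We call these the *cells* of $A$. Each cell has *source* $A$ and a fixed *target* $B$ that witnesses that it is spare. A spare interval meets at most two cells of $A$, because if it met three, the middle one could be extended.

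**Proposition 6.** *Given weights $v_A\ge0$, we can choose in polynomial time some number $r_A$ of cells of each center $A$ so that every marker $t$ lies in at least $6(N_t-K)$ chosen cells and*
$$\sum_Av_Ar_A\le48\sum_Av_A.$$

*Proof.* We first construct a fractional choice.

Let $A$ be a center obtained by restricting a piece $P$ of $h_i$. For $j\in[n]$ and $\theta\in(0,1]$, consider the maximal intervals of the set $\{t\in I_A:x_{ijt}\ge\theta\}$. Cut each of them, from left to right, into maximal intervals $J$ with $d_J(i,j)\le1$. We call these the *stays* of $A$ of type $(j,\theta)$. The *mass* of a collection of stays is obtained by counting its members of each type, summing over $j$, and integrating over $\theta$.

The stays of $A$ that contain a given $t\in I_A$ have mass $\sum_jx_{ijt}=1$. Before the cutting, the intervals of $A$ have mass at most $1$ plus the variation of $i$ on $I_A$. Every cut follows a stay with $d_J(i,j)>5/6$. Hence all stays of $A$ together have mass at most $1+\frac65L_i(I_A)\le2$.

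If $j\in F_P$ and $\theta\le\mu_P(j)$, the whole of $I_A$ is one stay. Call such stays *firm*. By Proposition 3, the firm stays of $A$ have mass at least $5/6$.

For each type, order the stays of all centers as follows: the firm ones come first, followed by the others in order of decreasing length. A stay is *shadowed* at one of its markers if an earlier stay of its type contains that marker. Since $\mathcal C$ is independent, firm stays of one type are disjoint, so they are never shadowed.

Let $z_A(t)$ be the mass of the stays of $A$ that are shadowed at $t$. Of the stays of type $(j,\theta)$ that contain $t$, at most one is not shadowed there. If $\theta>y_{jt}$, there are no such stays at all. Thus
$$z_A(t)\le\frac16,\qquad\sum_Az_A(t)\ge N_t-\sum_jy_{jt}\ge N_t-K.\tag{6}$$

Now let $J$ be a stay of $A$ that is not firm, and let $J'$ be an earlier stay of the same type that meets it. Then $J'$ belongs to another center $B$, and $d_{J\cap J'}(A,B)\le2$.

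Moreover, $J'$ contains an endpoint of $J$. If $J'$ is not firm, this follows from its length. If it is firm, then $J'=I_B$, and $J'\subseteq J$ would contradict that $\mathcal C$ is pruned. The shadowed part of $J$ is therefore a union of at most two spare intervals, and it meets at most four cells of $A$.

For each cell $D$ of $A$, put $u_D=6\max_{t\in D}z_A(t)$. By (6),
$$0\le u_D\le1,\qquad\sum_{D\ni t}u_D\ge6(N_t-K).\tag{7}$$
The value $u_D/6$ is at most the mass of the stays of $A$ whose shadowed part meets $D$. So the values $u_D$ over the cells of $A$ sum to at most $6\cdot4\cdot2=48$.

The covering constraints in (7) have consecutive ones in every column, so the system is totally unimodular. Minimizing the total weight of the cells subject to (7), with weight $v_A$ for each cell of $A$, gives an integral solution of weight at most $48\sum_Av_A$. ∎

**Closing the surplus.** We cannot close every source on its chosen cells, since a target may itself be a source. The factor $6$ above leaves room to close only some of them.

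**Proposition 7.** *Given the chosen cells, we can find in polynomial time a family $\mathcal O$ of restrictions of centers such that no marker lies in more than $K$ of them, and each center $A$ has a route through $\mathcal O$ of cost at most $1+76r_A$.*

*Proof.* Regard each cell as a restriction of its source. Among the chosen cells with a given target, greedily select a smallest subfamily with the same union. Call its members *leaders*, and call the other chosen cells *followers*.

By minimality, no marker lies in three leaders with the same target. A follower meets at most three leaders with its target, since if it met four, it could replace the middle two. Where a follower and such a leader overlap, their distance is at most $4$. Each follower therefore has a route of cost at most $15$ through leaders.

Next we activate the leaders. Initially all markers of each leader are *free*. Repeatedly take a leader whose free interval is longest, and make it *active* on that interval. Then delete these markers from the free sets of this leader and of every leader that has a center in common with it, whether as source or as target. Continue until no free markers remain. The deleted interval is at least as long as any free interval, so every free set remains an interval or becomes empty. Each leader is thus active on at most one interval.

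At a marker $t$, view the leaders that contain $t$ as edges joining sources to targets. This multigraph has maximum degree at most $3$, and the active edges form a maximal matching. If $Y$ edges are active, there are consequently at most $5Y$ edges in all.

At $t$, close the source of every active leader. Also close the source of every follower that contains $t$, unless that source is the target of an active leader. If $X$ followers contain $t$, the number of closed centers is at least
$$Y+\max(0,X-Y)=\max(X,Y)\ge\frac{X+5Y}6\ge N_t-K.$$

Let $\mathcal O$ consist of the restrictions of the centers to the maximal intervals on which they remain open. While a leader is active, its target is open, and on the rest of the leader its source is open. So each leader has a route through $\mathcal O$ of cost at most $1+3+1=5$, and each follower has one of cost at most $75$. Outside its chosen cells, $A$ is open on at most $r_A+1$ intervals. Adding these costs gives $1+76r_A$. ∎

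*Proof of Theorem 1.* Let $M$ be the total cost of the routes in Proposition 5. By Proposition 3, $M=O(\mathrm{OPT}+n)$. Let $v_A$ be the number of legs assigned to the center $A$, so that $\sum_Av_A\le M$.

Apply Propositions 6 and 7. By (1), the pieces have routes through $\mathcal O$ of total cost at most
$$M+76\sum_Av_Ar_A\le(1+76\cdot48)M.$$

No marker lies in more than $K$ members of $\mathcal O$. A left-to-right sweep therefore colors them with $K$ colors so that overlapping members receive different colors. Let $f_k$ copy the haplotype of each segment of color $k$ on its interval, and be arbitrary elsewhere.

The routes of the pieces of $h_i$ now define a parse of $h_i$. This parse has at most one switch per leg, and its flip cost is the sum of the distance terms of the routes. The founders thus cost $O(\mathrm{OPT}+n)$, with an absolute constant, and Proposition 1 completes the proof. ∎

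### 3.4 Complexity

**Many founders.** Theorem 1 cannot be improved to an approximation scheme.

**Theorem 2.** *Unless P = NP, Problem 1 on binary haplotypes has no polynomial-time approximation scheme in either of the following cases:*

1. *$c=\infty$, and $K$ is part of the input;*
2. *$c$ is any fixed positive rational number, and $K=3$.*

*Proof of 1.* Consider three-dimensional matching with three disjoint sets of $q$ elements and a set $\mathcal T$ of triples. By Petrank [Pet94], there is a constant $\gamma>0$ for which the following is NP-hard, even when each element occurs in a bounded number of triples: distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma)q$ triples. We may assume that every element occurs. Put $B=30|\mathcal T|+9q$, so that $B=O(q)$.

We first use ten markers, and an alphabet that consists of the elements, the triples and a symbol $*$. The haplotypes are as follows.

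- For each triple $T=(x,y,z)$, take ten copies of $TxxTyyTzzT$.
- For each element $e$, take one string with $ee$ at the two positions that $e$ occupies in the triple strings, and $*$ elsewhere.
- Take $B+1$ copies of each *auxiliary* string. These are $*^{10}$ and the strings that agree with a triple string on one of $[1,2]$, $[3,5]$, $[6,8]$, $[9,10]$ and have $*$ elsewhere.

Let $K$ be the number of auxiliary strings plus $q$. Given a perfect matching, take its triple strings and the auxiliary strings as founders. An unmatched triple string costs at most $3$ and an element string at most $2$, for a total of at most $B-33q$.

Conversely, suppose that the auxiliary strings are founders. A triple string needs a switch in each of the windows $[1,4]$, $[4,7]$, $[7,10]$ on which it matches no founder. An element string needs one in each of its pairs $*e$, $ee$, $e*$ that matches no founder. Counting copies, there are $B$ such windows and pairs, and the auxiliary strings match none of them.

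Each of the other $q$ founders matches some of them. A founder that is not a triple string matches at most two windows and nine pairs, and so saves at most $29$. A triple string saves $30$ on windows, and matches only the pairs $ee$ of its own elements. If there is no matching larger than $(1-\gamma)q$, then $q$ triples cover at most $(3-\gamma)q$ elements. The cost is then at least $B-33q+\gamma q$.

Now encode each symbol by $\rho$ consecutive copies of its unit vector. The upper bound is unchanged. In a binary solution of cost at most $B$, the encoded auxiliary strings are founders. For some index in $[\rho]$, the copies with that index contain at most a $1/\rho$ fraction of all switches in their interiors.

Decode each founder from these copies, writing $*$ for a vector that is not a unit vector. Read each parse at the first bit of each chosen copy. Where the parse switches inside that copy, use instead an auxiliary founder with the required symbol, at the price of at most two more switches. Decoding thus increases the cost by a factor of at most $1+2/\rho$. As $B=O(q)$, a large constant $\rho$ preserves a constant gap. ∎

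*Proof of 2.* Replicating every marker $r$ times and dividing the flip cost by $r$ preserves the optimum, as in Proposition 1. We may therefore assume that $c\ge4$ is an integer. We reduce from vertex cover in cubic graphs, which is APX-hard [AK00]. Constants below may depend on $c$.

For a cubic graph with vertices $v_1,\ldots,v_q$, use the markers
$$L,s_0,v_1,s_1,\ldots,v_q,s_q,R,$$
and call the $s_i$ *separators*. Put $a=3c-5$ and $b=24+8a$. Describing each haplotype by the positions of its ones, we take

- two copies of $\{u,v,R\}$ for each edge $uv$;
- $a$ copies of $\{s_{i-1},s_i\}$ for each vertex $v_i$;
- $b$ copies of $\{s_i\}$ for each separator;
- $q^2$ copies each of $\emptyset$ and $\{L,R\}$.

For large $q$, every solution of cost $O(q)$ has the last two strings as founders. Let $Z$ be the set of markers other than $L,R$ at which the third founder has a one. At the inner markers outside $Z$, all founders have a zero, so every one in a haplotype costs $c$. At the remaining markers no flips are needed, since two switches are cheaper.

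Suppose first that $Z$ contains all separators, and let $X$ be the set of vertices in $Z$. An edge string costs $2c+1$, $c+2$ or $4$ according as it has zero, one or two endpoints in $X$. A vertex string costs $4$ if its vertex is in $X$, and $2$ otherwise. A separator string costs $2$. Only the constantly many strings containing $s_0$ or $s_q$ can be cheaper. If $e(X)$ edges have no endpoint in $X$, the total is
$$(6c+2a+2b)q+2\bigl(|X|+e(X)\bigr)+O(1).\tag{8}$$

For arbitrary $Z$, add all missing separators. Each of them saves at least $2b$ on its own strings. The strings of a separator already in $Z$ become more expensive only if it was the first or last marker of $Z$, which costs $O(1)$ in total.

The cost of an edge or vertex string increases by at most $4$. For an edge it does not increase if the separators next to both endpoints were present. For $v_i$ with $1<i<q$, it does not increase if $s_{i-2},\ldots,s_{i+1}$ were present. Each missing separator is thus responsible for an increase of at most $4(12+4a)=2b$. Altogether, adding the separators increases the cost by at most $O(1)$.

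The minimum of $|X|+e(X)$ is the size of a smallest vertex cover, which is at least $q/2$. Any $X$ extends to a cover of size at most $|X|+e(X)$. By (8), an approximation scheme would therefore give one for vertex cover in cubic graphs. ∎

**Two founders.** The number three in Theorem 2 cannot be lowered. In particular, haplotyper voting has an approximation scheme for every relative price of switches and flips. At the Hamming end this was known [JXL04, KS09]. We use the majority sampling of [LMW02, JXL04], but let the sample change along the sequence.

**Theorem 3.** *For $K=2$, binary haplotypes and any finite $c$, a $(1+\varepsilon)$-approximate solution can be found in time $(nm)^{O(1/\varepsilon^3)}$ times a polynomial in the bit length of $c$.*

*Proof.* Let $0<\varepsilon\le1$. Consider an interval, which we call a *block*, and two founders on it. Define their *value* as the least cost of parsing all haplotypes on the block, subject to two conditions. Unless the block begins at marker $1$, all parses start from one common founder just before it. Unless it ends at marker $m$, they all move to one common founder just after it. These initial and final switches are charged.

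The value is computable in polynomial time. Founders on consecutive blocks can be joined, after renaming, at a cost no greater than the sum of their values.

Fix an optimal solution, and let $V_k(t)$ be the set of haplotypes that use founder $k$ at $t$. Let $b_t$ be the number of switches between $t$ and $t+1$, and put
$$a_t=\min_k|V_k(t)|,\qquad g_t=\min(a_t,a_{t+1}).$$
Give the gap after $t$ the length $\min(1,\varepsilon b_t/g_t)$, or $1$ if $g_t=0$. Lay these lengths end to end as half-open intervals, and cut every gap that contains a point of a uniformly shifted integer grid.

Since $|a_t-a_{t+1}|\le b_t$, a cut increases the sum of values by at most $a_t+a_{t+1}-b_t\le2g_t$. Hence some shift gives total value at most $(1+2\varepsilon)\mathrm{OPT}$. The inner gaps of each resulting block satisfy $g_t\ge1$ and $\sum b_t/g_t<1/\varepsilon$.

Consider a block with at least two markers. The uniform distributions on $V_k(t)$ and $V_k(t+1)$ have total variation distance at most $b_t/g_t$. Maximal coupling therefore gives a random sequence of haplotype indices that is uniform on $V_k(t)$ at each $t$ and changes fewer than $1/\varepsilon$ times in expectation. Let $r$ be the least odd integer with $r\ge16/\varepsilon^2$. For each founder take $r$ independent such sequences, and replace the founder by the majority of the alleles that they select.

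The optimal founder has a majority allele of $V_k(t)$. Let $p\le1/2$ be the minority fraction, and put $\delta=1-2p$. By Chebyshev's inequality, the sample chooses the other allele with probability at most $4p/(r\delta^2)$. The expected number of extra flips per haplotype is thus at most
$$\min\bigl(\delta,\ 4p/(r\delta)\bigr)\le4p/\sqrt r\le\varepsilon p.$$
Here we use the second term if $\delta\ge1/\sqrt r$. Otherwise we use the first, together with $p\ge1/4$.

The number of extra flips is never negative. By Markov's inequality, some outcome has at most $6r/\varepsilon$ changes of index in total, and increases the flips of the block by a factor of at most $1+3\varepsilon$.

The algorithm enumerates, for every block, the $(nm)^{O(r/\varepsilon)}$ choices of $2r$ index sequences with at most this many changes. For single markers it tries all four founder pairs. A shortest-path computation then selects the best partition into blocks. The cost is at most $(1+5\varepsilon)\mathrm{OPT}$, and rescaling $\varepsilon$ finishes the proof. ∎

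## 4 Conclusions

Combining haplotype reconstructions across a population leads to the founder reconstruction problem. For complete haplotypes, this problem has a constant-factor approximation for every number of founders and every price of mutations. Unless P = NP it has no approximation scheme, although the two-founder case that arises from a single individual does.

The constant in Theorem 1 is very large, mainly because of the repeated merging in Proposition 5. The algorithm also solves a large linear program. We have not optimized either, and we make no claim about practical performance. Finding a small ratio and a running time suitable for whole chromosomes are natural next steps.

The rounding in Section 3.3 uses only that each $d_t$ is a pseudometric bounded by $1/6$. It therefore applies beyond strings, to $K$-median clustering in evolving metrics in which clients pay for changing centers.

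## References

[AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.

[ANS17] H.-C. An, A. Norouzi-Fard and O. Svensson. Dynamic facility location via exponential clocks. *ACM Transactions on Algorithms* 13, 2017.

[BRSV13] G. Blin, R. Rizzi, F. Sikora and S. Vialette. Minimum mosaic inference of a set of recombinants. *International Journal of Foundations of Computer Science* 24, 2013.

[CGTS02] M. Charikar, S. Guha, É. Tardos and D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences* 65, 2002.

[EMS14] D. Eisenstat, C. Mathieu and N. Schabanel. Facility location in evolving metrics. *ICALP*, 2014.

[JXL04] Y. Jiao, J. Xu and M. Li. On the $k$-closest substring and $k$-consensus pattern problems. *CPM*, 2004.

[KLLM07] M. Kääriäinen, N. Landwehr, S. Lappalainen and T. Mielikäinen. Combining haplotypers. arXiv:0710.5116, 2007.

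[KS09] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

[LMW02] M. Li, B. Ma and L. Wang. Finding similar regions in many sequences. *Journal of Computer and System Sciences* 65, 2002.

[Lub86] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing* 15, 1986.

[NCKM18] T. Norri, B. Cazaux, D. Kosolobov and V. Mäkinen. Minimum segmentation for pan-genomic founder reconstruction in linear time. *WABI*, 2018. arXiv:1805.03574.

[Pet94] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.

[RKMU05] P. Rastas, M. Koivisto, H. Mannila and E. Ukkonen. A hidden Markov technique for haplotype reconstruction. *WABI*, 2005.

[RU07] P. Rastas and E. Ukkonen. Haplotype inference via hierarchical genotype parsing. *WABI*, 2007.

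[SS06] P. Scheet and M. Stephens. A fast and flexible statistical model for large-scale population genotype data. *American Journal of Human Genetics* 78, 2006.

[Ukk02] E. Ukkonen. Finding founder sequences from a set of recombinants. *WABI*, 2002.

[WG07] Y. Wu and D. Gusfield. Improved algorithms for inferring the minimum mosaic of a set of recombinants. *CPM*, 2007.
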